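# A direct proof of the coderivative conditions for super minimizers in Asplund spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Bao and Mordukhovich obtained a coderivative necessary condition for local super minimizers of constrained set-valued problems in Asplund spaces, under local closedness, normal compactness and qualification assumptions. We give a short proof of their theorem, with the same bound on the multiplier, that uses no subdifferential or normal cone calculus. The multiplier comes from separating one closed set from one convex cone. The separation lemma is proved in full from Ekeland's principle and the definition of an Asplund space, without separable reduction or smooth renorming.

**Keywords** Multiobjective optimization · Super minimizers · Coderivatives · Extremal principle · Asplund spaces

**Mathematics Subject Classification** 90C29 · 49J52 · 49J53

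## 1 Introduction

We consider the multiobjective problem

$$\text{minimize } F(x)\ \text{ subject to } x\in\Omega, \tag{1.1}$$

where $F\colon X\rightrightarrows Z$ is a set-valued mapping between real Banach spaces and $\Omega\subset X$. A nonempty closed convex cone $\Theta\subset Z$, which need not be pointed, orders $Z$ by

$$z_1\le z_2\iff z_2-z_1\in\Theta. \tag{1.2}$$

Borwein and Zhuang [3] introduced *super efficiency* as a quantitative strengthening of Pareto efficiency. The corresponding solutions of (1.1) are called *super minimizers*. The main theorem of Bao and Mordukhovich [1, Theorem 3.3] concerns a local super minimizer $(\bar x,\bar z)$ with constant $M$. It assumes that the spaces are Asplund, that the data are locally closed, and that normal compactness and qualification conditions hold. It asserts that for each $v^*\in Z^*$ with $\|v^*\|\le1$ there is $z^*\in Z^*$ with

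$$-z^*\in N(0;\Theta),\qquad \|z^*\|\le M,\qquad 0\in D_N^*F(\bar x,\bar z)(z^*-v^*)+N(\bar x;\Omega). \tag{1.3}$$

The proof in [1] scalarizes the problem and then applies four calculus results:

- a difference rule for Fréchet subgradients [15];
- the limiting sum rule [14, Theorem 2.33];
- a formula for subgradients of a distance function;
- the intersection rule for limiting normals [14, Theorem 3.4].

Most of the work lies in the sum and intersection rules. They rest on the *extremal principle* [12, 16] or the equivalent fuzzy sum rule [7]. The standard proofs of those two results in Asplund spaces use smooth renorming and separable reduction; see [14, Chap. 2] and [5].

Among later treatments, Ha [11] placed super efficiency in a common framework with other solution concepts, using in particular the Ioffe and Clarke coderivatives. Cuong, Kruger and Thao [4] streamlined the derivation of fuzzy multiplier rules for (1.1) with general preferences, taking an extremal principle as their starting point.

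Our aim is to prove (1.3) without the calculus and without the machinery behind it. For fixed $v^*$, super minimality implies that a certain closed set misses small translates of a certain convex cone. We separate the two and pass to the limit once. The separating functional is the derivative of an explicit sublinear function, so the definition of an Asplund space supplies it directly. Only two results are quoted: Ekeland's principle and the stability of Asplund spaces under finite products. The origins of the ideas are given in Remark 3.4.

Section 2 fixes the definitions and states the quoted results. Section 3 proves the separation lemma and the theorem, and deduces the condition of [1] under an interiority assumption. Section 4 derives the subdifferential form for ordering cones with the normality property.

We write $\mathbb B$ and $\mathbb B^*$ for the closed unit balls of a space and of its dual, and $d(x;S)$ for the distance from $x$ to $S$. Products carry the sum norm.

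## 2 Tools from variational analysis

The notation follows [1, 14]. For $x\in\Omega$ and $\varepsilon\ge0$, the set of *$\varepsilon$-normals* is

$$\widehat N_\varepsilon(x;\Omega):=\Big\{x^*\in X^*\ \Big|\ \limsup_{u\to x,\ u\in\Omega\setminus\{x\}}\frac{\langle x^*,u-x\rangle}{\|u-x\|}\le\varepsilon\Big\}.$$

Consider sequences with

$$\varepsilon_k\downarrow0,\qquad \Omega\ni u_k\to\bar x,\qquad u_k^*\in\widehat N_{\varepsilon_k}(u_k;\Omega). \tag{2.1}$$

The weak\* limits of such sequences $(u_k^*)$ form the *limiting normal cone* $N(\bar x;\Omega)$. The set $\Omega$ is *sequentially normally compact* (SNC) at $\bar x$ if (2.1) and $u_k^*\xrightarrow{w^*}0$ imply $\|u_k^*\|\to0$. For the convex cone $\Theta$, the set $N(0;\Theta)$ consists of the functionals that are nonpositive on $\Theta$.

For $(\bar x,\bar z)\in\operatorname{gph}F:=\{(x,z)\mid z\in F(x)\}$, consider sequences with

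$$\varepsilon_k\downarrow0,\qquad \operatorname{gph}F\ni(x_k,z_k)\to(\bar x,\bar z),\qquad (x_k^*,-y_k^*)\in\widehat N_{\varepsilon_k}((x_k,z_k);\operatorname{gph}F). \tag{2.2}$$

They define the following three notions.

- The *normal coderivative* $D_N^*F(\bar x,\bar z)(y^*)$ consists of all $x^*$ for which there are sequences (2.2) with $x_k^*\xrightarrow{w^*}x^*$ and $y_k^*\xrightarrow{w^*}y^*$.
- The *mixed coderivative* $D_M^*F(\bar x,\bar z)(y^*)$ is defined in the same way, but with $\|y_k^*-y^*\|\to0$.
- $F$ is *partially SNC* (PSNC) at $(\bar x,\bar z)$ if (2.2), $x_k^*\xrightarrow{w^*}0$ and $\|y_k^*\|\to0$ imply $\|x_k^*\|\to0$.

We call $F$ *Lipschitz-like* around $(\bar x,\bar z)$ with modulus $\ell\ge0$ if there is a neighborhood $V$ of $\bar z$ such that $F(x)\cap V\subset F(u)+\ell\|x-u\|\mathbb B$ for all $x,u$ near $\bar x$.

A Banach space is *Asplund* if every continuous convex function on it is Fréchet differentiable on a dense set. The first quoted result is that a finite product of Asplund spaces is Asplund [17]. The second is the following; see [6] and [2, Sect. 2.1].

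**Ekeland's principle** *Let $S$ be a closed subset of a Banach space, let $f\colon S\to\mathbb R$ be continuous and bounded below, and let $\varepsilon>0$. For every starting point $a\in S$ there is $w\in S$ such that*

$$f(w)+\varepsilon\|w-a\|\le f(a)\qquad\text{and}\qquad f(w)\le f(y)+\varepsilon\|y-w\|\quad\text{for all } y\in S.$$

We also need a classical compactness fact (cf. [13]), and we recall its usual proof.

**Proposition 2.1** (weak\* convergent subsequences) *If $E$ is Asplund, then every bounded sequence $(w_k^*)$ in $E^*$ has a weak\* convergent subsequence.*

*Proof* The continuous sublinear function $p(u):=\limsup_k\langle w_k^*,u\rangle$ is differentiable at some point $h$. Take a subsequence along which $\langle w_k^*,h\rangle\to p(h)$. Along it,

$$\limsup_k\langle w_k^*,u\rangle\le\frac{p(h+su)-p(h)}{s}\qquad\text{for all } u\in E,\ s>0.$$

Letting $s\downarrow0$ and using both $u$ and $-u$ gives $w_k^*\xrightarrow{w^*}\nabla p(h)$. □

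## 3 Coderivative conditions for super minimizers

**Definition 3.1** (local super minimizers [1, 3]) Let $\bar x\in\Omega$ and $\bar z\in F(\bar x)$. The pair $(\bar x,\bar z)$ is a *local super minimizer* of (1.1) *with constant* $M>0$ if there is a neighborhood $U$ of $\bar x$ such that

$$\|z-\bar z\|\le M\|v\|\quad\text{for all } x\in\Omega\cap U,\ z\in F(x),\ v\in Z \text{ with } z-\bar z\le v. \tag{3.1}$$

We begin with the separation lemma. In its proof, $\varphi(x)$ measures how far the translated cone $x+K$ is from meeting $A$, and $p(h)$ is the supremum of the slopes of $\varphi$ in the direction $h$.

**Lemma 3.2** (separation of a closed set from a convex cone) *Let $E$ be an Asplund space, $A\subset E$ a closed set containing $0$, and $K\subset E$ a nonempty closed convex cone. Let $0<\varepsilon\le1$, and suppose that $A\cap(b+K)=\emptyset$ for some $b$ with $\|b\|\le\varepsilon^2$. Then there are $w\in A$ and $w^*\in\widehat N_{3\varepsilon}(w;A)$ such that*

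$$\|w\|\le3\varepsilon,\qquad \tfrac12<\|w^*\|\le1,\qquad w^*\ge0\ \text{ on } K.$$

*Proof* **Step 1: a Lipschitz function.** Apply Ekeland's principle to $d(\cdot-b;K)$ on $A$, starting from $0$. We obtain $c\in A$ such that $m:=d(c-b;K)$ satisfies

$$m+\varepsilon\|c\|\le\varepsilon^2,\qquad m\le d(y-b;K)+\varepsilon\|y-c\|\quad\text{for all } y\in A. \tag{3.2}$$

Since $K$ is closed and $c\notin b+K$, we have $m>0$. Define

$$\varphi(x):=\min\Big\{m,\ \inf_{y\in A}\big[d(y-x;K)+\varepsilon\|y-c\|\big]\Big\},\qquad x\in E. \tag{3.3}$$

This function is 1-Lipschitz, and $\varphi(b)=m$ by (3.2). For $q\in K$, the choice $y=c$ gives $\varphi(c-q)=0$, and the inclusion $K+q\subset K$ gives $\varphi(x-q)\le\varphi(x)$ for all $x$.

**Step 2: the functional.** Put

$$p(h):=\sup_{x\in E,\ t>0}\frac{\varphi(x+th)-\varphi(x)}{t},\qquad h\in E.$$

Rescaling $t$ shows that $p$ is positively homogeneous, and splitting an increment in two shows that it is subadditive. Also $|p|\le\|\cdot\|$, so $p$ is continuous, and $p\le0$ on $-K$.

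Choose $q\in K$ with $\|c-b-q\|<2m$. Then

$$p(b-c+q)\ge\varphi(b)-\varphi(c-q)=m>\tfrac12\|b-c+q\|.$$

Thus the open set $\{h\mid p(h)>\frac12\|h\|\}$ is nonempty. As $E$ is Asplund, this set contains a point $h$ at which $p$ has a Fréchet derivative $w^*$. By homogeneity we may take $\|h\|=1$. Sublinearity gives $w^*\le p$ and $\langle w^*,h\rangle=p(h)$. Hence $\frac12<\|w^*\|\le1$ and $w^*\ge0$ on $K$.

**Step 3: the point.** Choose $0<\delta<p(h)-\frac12$ such that

$$p(h-u)\le p(h)-\langle w^*,u\rangle+\varepsilon\|u\|\qquad\text{whenever } \|u\|\le\delta. \tag{3.4}$$

Set $\alpha:=p(h)-\varepsilon\delta$, so that $\delta<\frac12<\alpha<p(h)$. By the definition of $p$, there are $x\in E$ and $t>0$ with $\varphi(x)+t\alpha<\varphi(x+th)\le m$. In particular $\varphi(x)<m$, so $\varphi(x)$ equals the infimum in (3.3). Hence there is $a\in A$ for which $\mu:=d(a-x;K)+\varepsilon\|a-c\|$ satisfies

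$$\mu+t\alpha<\varphi(x+th)\le m\le\varepsilon^2. \tag{3.5}$$

It follows that $\|a-c\|\le\varepsilon$ and $t\delta\le\varepsilon$. Since also $\|c\|\le\varepsilon$, the closed set $S:=A\cap(a+t\delta\mathbb B)$ lies in $3\varepsilon\mathbb B$.

Let $y\in S$. Using this $y$ in (3.3) gives $\varphi(x+y-a)\le\mu+\varepsilon\|y-a\|$. By the definition of $p$ and by (3.4) with $u=(y-a)/t$,

$$\begin{aligned}\varphi(x+th)&\le\varphi(x+y-a)+p\big(th-(y-a)\big)\\&\le\mu+tp(h)+2\varepsilon\|y-a\|-\langle w^*,y-a\rangle.\end{aligned}$$

Comparison with (3.5) yields

$$f(y):=2\varepsilon\|y-a\|-\langle w^*,y-a\rangle>-\varepsilon t\delta\qquad\text{for all } y\in S.$$

Apply Ekeland's principle to $f$ on $S$, starting from $a$. The resulting point $w\in S$ satisfies $\varepsilon\|w-a\|\le-f(w)<\varepsilon t\delta$. Therefore every $y\in A$ close enough to $w$ belongs to $S$. For such $y$, the inequality $f(w)\le f(y)+\varepsilon\|y-w\|$ gives $\langle w^*,y-w\rangle\le3\varepsilon\|y-w\|$. Thus $w^*\in\widehat N_{3\varepsilon}(w;A)$. □

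The next statement is [1, Theorem 3.3], with the assumption that $\Theta$ is SNC at the origin omitted.

**Theorem 3.3** (coderivative conditions for super minimizers) *Let $X$ and $Z$ be Asplund spaces, with $Z$ ordered by a closed convex cone $\Theta$. Let $(\bar x,\bar z)$ be a local super minimizer of (1.1) with constant $M$. Suppose that $\operatorname{gph}F$ is locally closed around $(\bar x,\bar z)$, that $\Omega$ is locally closed around $\bar x$, and that*

(a) *$F$ is PSNC at $(\bar x,\bar z)$ or $\Omega$ is SNC at $\bar x$;*

(b) $D_M^*F(\bar x,\bar z)(0)\cap(-N(\bar x;\Omega))=\{0\}$.

*Then for every $v^*\in\mathbb B^*\subset Z^*$ there is $z^*\in Z^*$ with $-z^*\in N(0;\Theta)$, $\|z^*\|\le M$ and*

$$0\in D_N^*F(\bar x,\bar z)(z^*-v^*)+N(\bar x;\Omega). \tag{3.6}$$

*Conditions (a) and (b) hold whenever $F$ is Lipschitz-like around $(\bar x,\bar z)$.*

*Proof* Translate so that $(\bar x,\bar z)=(0,0)$, and fix $v^*\in\mathbb B^*$. The function

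$$g(z):=M\,d(z;-\Theta)-\langle v^*,z\rangle$$

is sublinear and $(M+1)$-Lipschitz. It is nonnegative on $F(\Omega\cap U)$, because for $z$ in this set and $\theta\in\Theta$, condition (3.1) with $v=z+\theta$ gives $\langle v^*,z\rangle\le\|z\|\le M\|z+\theta\|$.

In the Asplund space $E:=X\times Z\times X\times\mathbb R$, put

$$A:=(\operatorname{gph}F\times\Omega\times\{0\})\cap\rho\mathbb B,\qquad K:=\{(x,z,x,r)\mid x\in X,\ z\in Z,\ r\ge g(z)\}.$$

Here $\rho>0$ is so small that $A$ is closed and $U$ contains the closed ball of radius $\rho$ about $0$. The set $K$ is a closed convex cone. For every $s>0$, the sets $A$ and $(0,0,0,s)+K$ are disjoint, since a common point would give $z\in F(\Omega\cap U)$ with $g(z)\le-s$.

Apply Lemma 3.2 with $\varepsilon=1/k$, and write

$$w_k=(x_k,z_k,u_k,0),\qquad w_k^*=(x_k^*,-y_k^*,u_k^*,\lambda_k)$$

for the resulting points and functionals. Since $w_k\to0$, we may assume that $\|w_k\|<\rho$. Varying one factor of $A$ at a time shows that (2.1) and (2.2) hold with $\varepsilon_k=3/k$. Testing $w_k^*$ on the elements $\pm(x,0,x,0)$, $(0,0,0,1)$ and $(0,z,0,g(z))$ of $K$ gives

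$$u_k^*=-x_k^*,\qquad\lambda_k\ge0,\qquad\langle y_k^*,z\rangle\le\lambda_k\,g(z)\quad\text{for all } z\in Z. \tag{3.7}$$

By Proposition 2.1 we may assume that $w_k^*\xrightarrow{w^*}(x^*,-y^*,-x^*,\lambda)$. Then

$$x^*\in D_N^*F(0,0)(y^*),\qquad -x^*\in N(0;\Omega). \tag{3.8}$$

Suppose that $\lambda=0$. Then $\|y_k^*\|\le(M+1)\lambda_k\to0$ by (3.7), so $x^*\in D_M^*F(0,0)(0)$. Condition (b) forces $x^*=0$, and either alternative in (a) then gives $\|x_k^*\|=\|u_k^*\|\to0$. Hence $\|w_k^*\|\to0$, which contradicts $\|w_k^*\|>\frac12$.

So $\lambda>0$. Put $z^*:=v^*+y^*/\lambda$. Dividing (3.8) by $\lambda$ gives (3.6). Passing to the limit in (3.7) gives $\langle z^*,z\rangle\le M\,d(z;-\Theta)$ for all $z$. The right-hand side is at most $M\|z\|$ and vanishes on $-\Theta$. Thus $\|z^*\|\le M$ and $-z^*\in N(0;\Theta)$.

Finally, let $F$ be Lipschitz-like with modulus $\ell$. Take any sequences (2.2) and fix a large $k$. For every unit vector $e\in X$ and all small $t>0$, the set $F(x_k+te)$ contains a point within $\ell t$ of $z_k$. Inserting these points of the graph into the definition of $\varepsilon_k$-normals gives

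$$\|x_k^*\|\le\ell\|y_k^*\|+(1+\ell)\varepsilon_k.$$

Hence $F$ is PSNC and $D_M^*F(\bar x,\bar z)(0)=\{0\}$, so (a) and (b) hold. □

**Remark 3.4** (relation to earlier work) The use of the distance to $-\Theta$ comes from [1, Lemma 3.2]. The SNC assumption on $\Theta$ is not invoked in the proof in [1] either, so we do not count its omission as a new result. Excluding $\lambda=0$ is the customary Fritz John argument; compare the regular and singular alternatives in [4, Corollary 3.1].

The statement of Lemma 3.2 is a form of the known $\varepsilon$-extremal principle [12, 14, 16], and its proof combines three known ideas:

- The first use of Ekeland's principle follows Kruger and Mordukhovich [12].
- Regularizing by infimal convolution, and returning to the original set through Ekeland's principle, is a standard device in the work of Ioffe and Fabian on trustworthy spaces; see [7] and its references for that theory.
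- That a nearly maximal difference quotient forces approximate differentiability goes back to Fitzpatrick [10] and to Fabian and Preiss [9]; see also [8].

What we add is their combination through the truncated function (3.3), together with the choice of $A$ and $K$ that gives (3.6) from one separation. The truncation allows $p$ to be defined on the whole space, while (3.5) keeps $a$ near the origin. This is why no smooth localizing function, and hence no renorming or separable reduction, is needed.

A single choice of $v^*$ now gives [1, Theorem 3.8].

**Corollary 3.5** (conditions under the interiority assumption) *In the setting of Theorem 3.3, suppose also that $\Theta\ne\{0\}$ and $\operatorname{int}N(0;\Theta)\ne\emptyset$. Then there is $y^*\in Z^*$ with $\|y^*\|=1$, $-y^*\in\operatorname{int}N(0;\Theta)$ and*

$$0\in D_N^*F(\bar x,\bar z)(y^*)+N(\bar x;\Omega).$$

*Proof* Apply Theorem 3.3 with $v^*\in\mathbb B^*\cap\operatorname{int}N(0;\Theta)$. Since $N(0;\Theta)$ is a convex cone, $v^*-z^*$ lies in its interior. This vector is nonzero, for otherwise $N(0;\Theta)=Z^*$ and $\Theta=\{0\}$. Take $y^*:=(z^*-v^*)/\|z^*-v^*\|$. □

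## 4 Subdifferential conditions for super minimizers

As in [1], put $\mathcal E_F(x):=F(x)+\Theta$ and

$$\partial F(\bar x,\bar z)(y^*):=D_N^*\mathcal E_F(\bar x,\bar z)(y^*),\qquad\partial^\infty F(\bar x,\bar z):=D_M^*\mathcal E_F(\bar x,\bar z)(0).$$

The cone $\Theta$ has the *normality property* with constant $\kappa>0$ if $(\mathbb B+\Theta)\cap(\mathbb B-\Theta)\subset\kappa\mathbb B$. The reduction used in [1, Sect. 4] then yields the following.

**Corollary 4.1** (subdifferential conditions) *Let $X$ and $Z$ be Asplund, let $\Theta$ have the normality property with constant $\kappa$, and let $(\bar x,\bar z)$ be a local super minimizer of (1.1) with constant $M$. Suppose that $\operatorname{gph}\mathcal E_F$ and $\Omega$ are locally closed around $(\bar x,\bar z)$ and $\bar x$, and that*

(a) *$\mathcal E_F$ is PSNC at $(\bar x,\bar z)$ or $\Omega$ is SNC at $\bar x$;*

(b) $\partial^\infty F(\bar x,\bar z)\cap(-N(\bar x;\Omega))=\{0\}$.

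*Put $M':=\kappa\max\{M,1\}$. Then for every $v^*\in\mathbb B^*$ there is $z^*$ with $-z^*\in N(0;\Theta)$, $\|z^*\|\le M'$ and*

$$0\in\partial F(\bar x,\bar z)(z^*-v^*)+N(\bar x;\Omega). \tag{4.1}$$

*If also $\Theta\ne\{0\}$ and $\operatorname{int}N(0;\Theta)\ne\emptyset$, then the conclusion of Corollary 3.5 holds with $\partial F$ in place of $D_N^*F$.*

*Proof* Let $z\in F(\Omega\cap U)$, $\theta\in\Theta$ and $z+\theta-\bar z\le v$. Then $z-\bar z\le v$, so $\|z-\bar z\|\le M\|v\|$. For every $s>\max\{M,1\}\|v\|$ we therefore have

$$z+\theta-\bar z\in(s\mathbb B+\Theta)\cap(s\mathbb B-\Theta)\subset\kappa s\mathbb B.$$

Thus (3.1) holds for $\mathcal E_F$ with constant $M'$. Apply Theorem 3.3 and Corollary 3.5 to $\mathcal E_F$. □

**Remark 4.2** (the constant in the subdifferential form) The bound denoted by $M$ in [1, Theorem 4.8] has to be read as a super minimality constant for $\mathcal E_F$, which is what the proof there provides. A constant for $F$ need not suffice. Take $X=Z=\Omega=\mathbb R$, $\Theta=\mathbb R_+$ and $F\equiv\{0\}$. Then (3.1) holds with $M=\frac12$, whereas (4.1) with $v^*=1$ requires $z^*\ge1$. This does not affect Theorem 3.3, where the bound is the original $M$.
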